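# Parallel approximation of the matrix exponential when some of the solves fail

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial fraction methods for exp(A)v, with A Hermitian and negative semidefinite, when some of the N independent linear systems are lost and the remaining solutions are recombined with new weights. Arithmetic is assumed exact. For every set of poles, we show that the worst error after one loss equals, up to a power of N, the bound suggested by Hermite's contour integral. A single failure thus replaces the rate 9.289⁻ᴺ of best approximation by Λ⁻ᴺ at best, where 3.20 < Λ < 3.32. The factor Λ per surviving system is attained, and is optimal, for between one and o(N) worst-case failures. With high probability the same holds for any positive number of uniformly random failures. When at least half of the systems may fail, the optimal worst-case factor is exactly 1+√2. Finally, we prove that for large N the poles given by the truncated exponential series tolerate the loss of a small fixed fraction of the systems.

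**Key words.** Matrix exponential, parallel computing, fault tolerance, partial fraction decomposition, prescribed poles, Hermite integral.

## 1. Introduction

The solution at time 1 of $u'=Au$, $u(0)=v$, is $\exp(A)v$. When $A$ is Hermitian and negative semidefinite, a standard way to compute this vector in parallel [5] is to choose poles $p_1,\dots,p_N$ outside $\mathbb R_-=(-\infty,0]$ and to set
$$\exp(A)v\simeq a_0v+\sum_{k=1}^N a_k(A-p_kI)^{-1}v .$$

Hecht, Kaber, Perrin, Plagne and Salomon [9] use the partial fractions of $\mathcal R_N(z)=1/\exp_N(-z)$, where $\exp_N$ is the exponential series truncated at an even order $N$. The error on $\mathbb R_-$ is at most $2^{-N}$ [4]. They assign one system to each processor and measure the parallel time by the slowest one.

We ask whether it is necessary to wait for that processor. If some solutions are late or lost, the others can be recombined with new weights, which is a scalar computation. The poles, however, must be chosen beforehand. How much accuracy is left, and where should the poles be placed?

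Without failures, the problem is well understood. The best real approximants of degree $N$ have error $(9.28903\ldots)^{-N+o(N)}$, by the theorem of Gonchar and Rakhmanov [7], later sharpened in [2]. Quadrature on optimized parabolic, hyperbolic and Talbot contours gives the factors $2.85$, $3.20$ and $3.89$ per pole [15]. A single repeated real pole gives $1+\sqrt2$ [1], and the exact order of that error was recently found in [17].

For prescribed poles, Hermite's integral formula provides upper bounds in terms of Blaschke products [3, 16]. These bounds can be far from sharp, since special poles may double the number of correct digits. Trefethen [14] surveys this "factor of 2" and shows by experiment that it is very sensitive to perturbations of the poles.

Tolerance to faults has been studied for linear solvers, by erasure coding [12], and for contour integral eigensolvers [11]. We know of no result on the convergence rate that is compatible with the loss of poles. The obvious remedy against $s$ failures is to solve each system of a best approximant $s+1$ times. This gives the factor $9.289^{1/(s+1)}$ per processor, that is, $3.05$ for one failure and $2.10$ for two.

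By the spectral theorem, the question is a scalar one. Let $P\subset\mathbb C\setminus\mathbb R_-$ be a set of $N$ poles, and let $V(P)$ be the complex span of $1$ and the functions $1/(x-p)$, $p\in P$. We put
$$E(P)=\min_{r\in V(P)}\ \sup_{x\le0}|e^x-r(x)|,\qquad E_s(P)=\max_{S\subset P,\ |S|=s}E(P\setminus S),\qquad E_{N,s}=\inf_{|P|=N}E_s(P).$$
Allowing replicated systems would not lower $E_{N,s}$, because equal poles can be separated with an arbitrarily small change in the errors.

Our main result compares $E_s(P)$ with the height $W(P)$ of the pass that a contour in Hermite's formula has to cross, defined in (2.2). There is an absolute constant $C$ such that, for every $P$ and $1\le s\le N$,
$$(2N)^{-C}\,W(P)\le E_s(P)\le (2N/s)^{Cs}\,W(P).$$
Thus any exponential gain over Hermite's bound is destroyed by the loss of one suitably chosen pole. After that, $o(N)$ further losses do not change the rate.

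We deduce that, with $n=N-s\to\infty$ surviving systems, the optimal error is $\kappa^{-n+o(n)}$ in the following cases.

| Failures | $\kappa$ |
|---|---|
| $1\le s=o(N)$, worst case | $\Lambda$ |
| any $s\ge1$, uniformly random, with probability tending to 1 | $\Lambda$ |
| $s\ge N/2$, worst case | $1+\sqrt2$ |

The constant $\Lambda$ is defined in (2.3) and satisfies $3.20<\Lambda<3.32$. In particular, neither the rate of best approximation nor that of the Talbot quadrature survives one worst-case failure, whatever the new weights.

Section 2 contains the comparison of $E_s$ with $W$. The optimal rates are derived in Section 3. Section 4 treats two explicit families of poles, one on a parabola and the other that of [9].

## 2. The scalar problem

Unless stated otherwise, $C$ and $c$ denote positive absolute constants, which may change from line to line.

### 2.1. Level sets of the Hermite integrand

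We work in the variable $w=\sqrt z$, which ranges over $\mathbb H=\{\operatorname{Re}w>0\}$. The half-line $\mathbb R_-$ corresponds to the imaginary axis. For a multiset $P=\{p_1,\dots,p_N\}$ in $\mathbb C\setminus\mathbb R_-$, let $t_k=\sqrt{p_k}\in\mathbb H$ and
$$b_t(w)=\frac{w-t}{w+\bar t},\qquad B_P=\prod_{k=1}^N b_{t_k},\qquad F_P(w)=e^{w^2}B_P(w).$$
We drop the index $P$ when there is no ambiguity. On $\overline{\mathbb H}$ we have
$$1\le\frac1{|b_t(w)|}\le1+\frac{2\operatorname{Re}w}{|w-t|}. \tag{2.1}$$
In particular $|F(iy)|=e^{-y^2}$. We define
$$W(P)=\sup_\gamma\ \inf_{w\in\gamma}|F_P(w)|, \tag{2.2}$$
where $\gamma$ runs over the paths in $\overline{\mathbb H}$ from $0$ to $\infty$, and
$$\Lambda=\sup_P\,W(P)^{-1/|P|}, \tag{2.3}$$
where $P$ runs over all nonempty finite multisets.

If a set $\Gamma$ meets all these paths, then $W(P)\le\sup_\Gamma|F|$. The same bound holds for a vertical line $\Gamma\subset\mathbb H$, because $F$ tends to $0$ at infinity in vertical strips.

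We define $W_R(P)$ as in (2.2), using paths from $0$ to the circle $|w|=R$. For $0<\lambda<1$, let $D_\lambda$ be the component of $0$ in $\{w\in\overline{\mathbb H}:|F(w)|>\lambda\}$. It contains every point of the imaginary axis where $|F|>\lambda$. If $\lambda>W_R(P)$, then $D_\lambda\subset\{|w|<R\}$, and hence $\lambda\ge e^{-R^2}$.

**Lemma 2.1.** *There is an absolute constant $C_0\ge2$ such that $W_R(P)=W(P)$ for $R\ge C_0N$. In particular, $D_\lambda$ is bounded when $\lambda>W(P)$.*

*Proof.* Clearly $W_R\ge W$. Choose a ray $L$ from $0$, in the sector $|\arg w|\le\pi/8$, that makes an angle at least $1/(4N)$ with each $t_k$. Choose $\rho\in[R/2,R]$ at distance at least $R/(8N)$ from each $|t_k|$.

On $L$ and on the half circle $w=\rho e^{i\alpha}$, we have $|w+\bar t_k|\ge|w-t_k|\ge|w|/(8N)$. Hence $|B|\ge(17N)^{-N}$ there by (2.1), and the path $L$ shows that $W\ge(17N)^{-N}$. On the half circle we also have $|\partial_\alpha\log|B||\le16N^2$ and $\operatorname{Re}w^2=\rho^2\cos2\alpha$. For $C_0$ large, it follows that:

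- $|F|<W$ for $|\alpha|\ge3\pi/8$;
- $|F|$ decreases with $|\alpha|$ for $\pi/8\le|\alpha|\le3\pi/8$;
- $|F|\ge1$ for $|\alpha|\le\pi/8$, and on $L$ beyond the half circle.

Suppose a path from $0$ to $|w|=R$ had $\min|F|>W$. We could stop it at the half circle and continue along the half circle and then along $L$. This does not lower its minimum, which is at most $|F(0)|=1$, and so contradicts (2.2). ∎

The next bound rests on a variant of Gronwall's area theorem.

**Proposition 2.2.** *Every multiset of $N$ poles satisfies $W(P)\ge11^{-N/2}$. Hence $\Lambda\le\sqrt{11}<3.32$.*

*Proof.* We may assume $W<1$. Let $\lambda\in(W,1)$ not be one of the finitely many critical values of $|F|$, and put $\rho=\sqrt{11}$. We show that $\lambda\ge\rho^{-N}$.

The level set $|F|=\lambda$ crosses the imaginary axis at two points $\pm iy_0$ only, and does so transversally. Its component in $\overline{\mathbb H}$ issuing from $iy_0$ lies in the closure of the bounded set $D_\lambda$. It is therefore an analytic arc $\Gamma$ ending at $-iy_0$.

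For a compact subarc $\gamma$ of $\Gamma\cap\mathbb H$, the domain $\mathbb H\setminus\gamma$ is conformally equivalent to an annulus $1<|\zeta|<\rho(\gamma)$. We use the following standard facts on ring domains (see, e.g., [13]).

- The number $\rho(\gamma)$ and the normalized conformal map depend continuously on the endpoints of $\gamma$.
- The number $\rho(\gamma)$ decreases strictly as $\gamma$ grows, and tends to $\infty$ as $\gamma$ shrinks to a point of $\mathbb H$.
- By Grötzsch's theorem, $\rho(\gamma)\to1$ as the hyperbolic diameter of $\gamma$ tends to $\infty$.

So each $a\in\Gamma\cap\mathbb H$ is the initial point of exactly one subarc $\gamma_a$ with $\rho(\gamma_a)=\rho$. These arcs vary continuously and have bounded hyperbolic diameter.

Let $f$ map $1<|\zeta|<\rho$ conformally onto $\mathbb H\setminus\gamma_a$, with the unit circle sent to $i\mathbb R\cup\{\infty\}$ and $f(1)=\infty$. It extends continuously to $|\zeta|=\rho$. By reflection, there is $\beta>0$ such that $f/\beta-(\zeta+1)/(\zeta-1)$ is analytic in $1/\rho<|\zeta|<\rho$ and purely imaginary on the unit circle. Thus, for $1<|\zeta|<\rho$,
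$$\frac{f(\zeta)}\beta=1+ic_0+\sum_{k\ge1}\bigl(c_k\zeta^k+(2-\bar c_k)\zeta^{-k}\bigr),\qquad c_0\in\mathbb R .$$
Write $\langle\cdot\rangle$ for the mean over $|\zeta|=\rho$. The point $\langle f\rangle=\beta(1+ic_0)$ lies in the convex hull of $\gamma_a$. When $a\to\pm iy_0$, the arc $\gamma_a$ shrinks to that point. We can therefore fix $a$ so that $c_0=0$.

The image of a circle $|\zeta|=r$ surrounds $\gamma_a$ clockwise, so its signed area is negative. Letting $r\to\rho$, we get, with $q=1/11$,
$$\mathcal A:=\sum_{k\ge1}k\bigl(|c_k|^2q^{-k}-|2-c_k|^2q^k\bigr)\le0 .$$
Put $X=\sum_{k\ge1}(|c_k|^2-2\operatorname{Re}c_k)$ and $\mu=11/20$. Maximizing each term of $X-\mu\mathcal A$ over $c_k$ gives
$$X\le\sum_{k\ge1}\frac{(1+2\mu kq^k)^2}{\mu k(q^{-k}-q^k)-1}+4\mu\sum_{k\ge1}kq^k<(0.242+0.008+0.001)+0.242<\frac12 .$$
The three numbers in parentheses account for $k=1$, $k=2$ and $k\ge3$. Consequently $\operatorname{Re}\langle f^2\rangle=\beta^2(1-2X)>0$.

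For $t\in\mathbb H$, the mean of $\log|b_t\circ f|$ over $|\zeta|=r$ is a convex function of $\log r$. It vanishes at $r=1$, where its slope is the winding number $-1$. Hence $\langle\log|b_t\circ f|\rangle\ge-\log\rho$. Since $|F|=\lambda$ on $\gamma_a$,
$$\log\lambda=\operatorname{Re}\langle f^2\rangle+\sum_{k=1}^N\langle\log|b_{t_k}\circ f|\rangle\ge-N\log\rho .\qquad∎$$

### 2.2. The loss of one pole

We now show that an approximant can beat $W$ by more than a power of $N$ only through poles that it cannot do without. The proof differentiates $e^{-z}r(z)$, a classical device in Padé approximation of the exponential. Differentiation doubles the poles, but the doubling has a negligible effect at a pole that can be removed.

**Proposition 2.3.** *Let $P$ be a set of $N$ poles, $K\subset P$, $0<\varepsilon\le1$ and $\ell=1+\log(1/\varepsilon)$. Assume that $E(P)\le\varepsilon$ and that $E(P\setminus\{p\})\le\varepsilon$ for all $p\in P\setminus K$. Let $Q$ be the multiset obtained from $P$ by counting the points of $K$ twice. Then*
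$$W_R(Q)\le CN^2R^4\exp(2\ell^{3/2}/R)\,\varepsilon\qquad\text{for }R\ge2\sqrt\ell . \tag{2.4}$$
*Moreover,*
$$\ell\le CN\qquad\text{and}\qquad W(Q)\le CN^8\varepsilon . \tag{2.5}$$

*Proof.* Write $B=B_Q$ and $F=F_Q$. Let $t_k$ be the zeros of $B$, counted with multiplicity, of which there are at most $2N$. Take $r\in V(P)$ with error at most $\varepsilon$, and set
$$\psi(w)=r(w^2)B(w),\qquad\varphi=F-\psi,\qquad u=\frac\psi F=1-\frac\varphi F .$$
The rational function $\psi$ is analytic and bounded on $\overline{\mathbb H}$. On the imaginary axis $|\varphi|\le\varepsilon$, so that $|\psi|\le2$ on $\overline{\mathbb H}$.

*Step 1: values at the zeros.* We claim that
$$|\varphi(t_k)|=|\psi(t_k)|\le2\varepsilon\quad\text{for all }k. \tag{2.6}$$
If $p=t_k^2$ belongs to $K$, then $\psi(t_k)=0$. Otherwise, take $r_p\in V(P\setminus\{p\})$ with error at most $\varepsilon$. The function $(r-r_p)(w^2)B(w)$ is analytic and bounded on $\overline{\mathbb H}$, has modulus at most $2\varepsilon$ on the axis, and equals $\psi(t_k)$ at $t_k$. The maximum principle gives (2.6).

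*Step 2: values near the axis and far away.* Let $\delta=1/(2\ell)$. Since $|\varphi|\le e+2$ for $0\le\operatorname{Re}w\le1$, the three lines theorem gives
$$|\varphi(w)|\le C\varepsilon\quad\text{for }0\le\operatorname{Re}w\le2\delta . \tag{2.7}$$
Next, $|\psi(iy)|\le2\varepsilon$ for $|y|\ge\sqrt\ell$. Seen from a point of modulus $R$, the rest of the axis has harmonic measure at most $2\sqrt\ell/R$. The two constants theorem gives
$$|\psi(w)|\le2\varepsilon\exp(2\ell^{3/2}/R)\quad\text{for }w\in\overline{\mathbb H},\ |w|=R . \tag{2.8}$$

*Step 3: the derivative of $u$.* The function $Fu'=\psi'-\psi F'/F$ is rational and is $O(|w|)$ at infinity. It also equals $\varphi F'/F-\varphi'$, so that
$$g(w):=Fu'-\sum_k\frac{\varphi(t_k)}{w-t_k}=2w\varphi-\varphi'+\sum_k\frac{\varphi(w)-\varphi(t_k)}{w-t_k}-\sum_k\frac{\varphi(w)}{w+\bar t_k}.$$
Thus $g$ has no pole in $\mathbb H$.

By (2.7) and Cauchy's estimate, $|\varphi'|\le C\ell\varepsilon$ within distance $\delta/2$ of the line $\operatorname{Re}w=\delta$. On this line, each divided difference has modulus at most $C\ell\varepsilon$. This follows from the bound on $\varphi'$ if $|w-t_k|\le\delta/2$, and from (2.6) and (2.7) otherwise. Hence $|g(w)|\le CN\ell\varepsilon|w+1|$ on the line. The maximum principle, applied to $g/(w+1)$, then yields
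$$|F(w)u'(w)|\le CN\ell\varepsilon|w+1|+2\varepsilon\sum_k\frac1{|w-t_k|}\quad\text{for }\operatorname{Re}w\ge\delta . \tag{2.9}$$

*Step 4: integration over the pass.* We may assume $W_R(Q)>\varepsilon$. Let $\lambda\in(\varepsilon,W_R(Q))$ be a noncritical value of $|F|$, and take a path from $0$ to $|w|=R$ on which $|F|>\lambda$. Let $w_2$ be its first point of modulus $R$. Since $|F(w_2)|>e^{-\ell}$, we have $2(\operatorname{Re}w_2)^2\ge R^2-\ell$, so $\operatorname{Re}w_2>\delta$. Let $w_1$ be the last earlier point with real part $\delta$.

Both points lie on the boundary of the convex set $\Omega=\{\operatorname{Re}w\ge\delta,\ |w|\le R\}$, and in the same component of $\Omega\cap\{|F|>\lambda\}$. Following the outer boundary of this component, we join them by a simple piecewise analytic path $\gamma\subset\Omega$. This path is contained in $\partial\Omega\cup\{|F|=\lambda\}$, and $|F|\ge\lambda$ on it.

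Along almost every straight line, the derivative of $\log|F|$ is a nonzero rational function of degree $O(N)$. Such a line meets $\{|F|=\lambda\}$ in $O(N)$ points. By Crofton's formula, the part of $\gamma$ in any disc of radius $\rho$ has length at most $CN\rho$.

On $\gamma$ we also have $|b_{t_k}|\ge\lambda e^{-R^2}\ge e^{-2R^2}$, so $|w-t_k|\ge\delta e^{-2R^2}$. Summing over $O(R^2)$ dyadic annuli centered at $t_k$ gives $\int_\gamma|dw|/|w-t_k|\le CNR^2$. Then (2.9) and $\ell\le R^2$ imply
$$\lambda\,|u(w_1)-u(w_2)|\le CN^2R^4\varepsilon .$$
Furthermore $\lambda|1-u(w_1)|\le|\varphi(w_1)|$ and $\lambda|u(w_2)|\le|\psi(w_2)|$. The three left-hand sides add up to at least $\lambda$. Using (2.7) and (2.8) and letting $\lambda\to W_R(Q)$, we obtain (2.4).

Finally, take $R=2\ell^{3/2}$. By Proposition 2.2,
$$11^{-N}\le W(Q)\le CN^2\ell^6\varepsilon=CN^2\ell^6e^{1-\ell}.$$
This forces $\ell\le CN$, and (2.5) follows. ∎

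### 2.3. The loss of several poles and the error estimate

For the converse we use Hermite's formula [3, 16], with the contour replaced by a cutoff function.

**Lemma 2.4.** *Let $T$ be a set of poles. Let $\chi$ be a real Lipschitz function on $\mathbb H$, equal to $1$ for $\operatorname{Re}w\le a$ and to $0$ for $\operatorname{Re}w\ge a'$, where $0<a<a'$. Then*
$$E(T)\le\frac1\pi\iint_{\mathbb H}|F_T(w)|\,\frac{|\nabla\chi(w)|}{\operatorname{Re}w}\,dA(w).$$

*Proof.* Extend $\chi$ to an even function on $\mathbb C$. For $\omega\in i\mathbb R$, the Cauchy–Pompeiu formula gives
$$e^{\omega^2}=-\frac1\pi\iint_{\mathbb H}e^{w^2}\,\bar\partial\chi(w)\Bigl(\frac1{w-\omega}+\frac1{w+\omega}\Bigr)dA(w).$$
With $B=B_T$, a partial fraction decomposition in $\omega$ gives
$$\frac1{w-\omega}=\frac{B(w)}{B(\omega)(w-\omega)}+\sum_k\frac{c_k(w)}{\omega-t_k},\qquad c_k(w)=-\frac{B(w)}{B'(t_k)(w-t_k)} .$$
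Add the same identity with $-\omega$ in place of $\omega$. The two sums combine into $\sum_k2t_kc_k(w)/(\omega^2-p_k)$, which contributes an element of $V(T)$ evaluated at $x=\omega^2$. The other two terms are bounded using $|B(\pm\omega)|=1$, $|w\mp\omega|\ge\operatorname{Re}w$ and $|\bar\partial\chi|=|\nabla\chi|/2$. ∎

We also need Beurling's estimate [6, Ch. III]. Suppose that $v$ is continuous and subharmonic, that $0\le v\le M$ in the disc $|w-a|\le R$, and that $v$ vanishes on an unbounded closed connected set containing $a$. Then $v(w)\le CM(|w-a|/R)^{1/2}$ in this disc.

**Proposition 2.5.** *For a set $P$ of $N$ poles, $0\le s\le N$ and $R^2\ge s+1$,*
$$E_s(P)\le CR^8\Bigl(\frac{CR^2}{s+1}\Bigr)^{2s}W_R(P).$$

*Proof.* Since $E_s(P)\le1$, we may assume $W_R(P)<1$. Take $\lambda\in(W_R(P),1)$ and set
$$Z=\overline{D_\lambda}\cup\{\operatorname{Re}w\le0\},\qquad d(w)=\operatorname{dist}(w,Z),\qquad\eta=R\Bigl(\frac{s+1}{R^2}\Bigr)^2\le R .$$
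Let $v=\log^+(|F_P|/\lambda)$ outside $Z$, and $v=0$ on $Z$. This function is continuous, nonnegative, and harmonic where it is positive. It is therefore subharmonic on $\mathbb C$. It also satisfies $v(w)\le|w|^2+R^2$. Beurling's estimate, centered at a point of $Z$ nearest to $w$, gives
$$|F_P(w)|\le e^{C(s+1)}\lambda\quad\text{if }0<d(w)\le\eta\text{ and }|w|\le3R . \tag{2.10}$$

Let $S=\{p_1,\dots,p_s\}$ be the lost poles. Put $d_k=\min(d(t_k),R)$ and $q(x)=\prod_{k\le s}(x-d_k)$. By Chebyshev's theorem, the maximum of $|q|$ on $[\eta/2,\eta]$ is at least $(\eta/8)^s$. By Markov's inequality, $|q|\ge\frac12(\eta/8)^s$ on a subinterval $I$ of length $\eta/(8(s+1)^2)$.

Let $\chi=\chi_0\circ d$, where $\chi_0$ equals $1$ to the left of $I$, equals $0$ to its right, and is affine on $I$. This function satisfies the assumptions of Lemma 2.4. Almost everywhere, $\nabla\chi(w)=0$ unless $d(w)\in I$, and in that case
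$$\frac{|\nabla\chi(w)|}{\operatorname{Re}w}\le\frac{16(s+1)^2}{\eta^2}.$$

Suppose that $d(w)\in I$ and $|w|\le3R$. Then $|w-t_k|\ge|d(w)-d_k|$, and (2.1) gives $1/|b_{t_k}(w)|\le7R/|d(w)-d_k|$. With (2.10),
$$|F_{P\setminus S}(w)|\le2(56R/\eta)^se^{C(s+1)}\lambda .$$
Suppose instead that $d(w)\in I$ and $|w|>3R$. Then $\operatorname{Re}w=d(w)\le R$, so
$$|F_{P\setminus S}(w)|\le e^{2R^2-|w|^2}\le\lambda e^{-|w|^2/2}.$$
We insert these bounds in Lemma 2.4, note that $(s+1)^2R^2/\eta^2\le R^8$, and let $\lambda\to W_R(P)$. ∎

**Theorem 2.6.** *There is an absolute constant $C$ such that, for every set $P$ of $N$ poles in $\mathbb C\setminus\mathbb R_-$ and every $1\le s\le N$,*
$$(2N)^{-C}\,W(P)\le E_s(P)\le(2N/s)^{Cs}\,W(P).$$

*Proof.* We have $E(P)\le E_1(P)\le E_s(P)$, and $E_1(P)>0$ because the exponential is not rational. Proposition 2.3 applies with $K=\emptyset$ and $\varepsilon=E_1(P)$. It gives the lower bound, and also $\ell\le C_1N$ for some absolute $C_1\ge1$.

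Now apply Proposition 2.5 and (2.4) with $R=2\sqrt{C_1}\,N^{3/2}/s$. This radius satisfies $R\ge2\sqrt\ell$ and $R^2\ge s+1$, and we get
$$E_s(P)\le(2N)^C(CN/s)^{6s}E_1(P).$$
Proposition 2.5 with $s=1$ and $R=C_0N$, together with Lemma 2.1, gives
$$E(P)\le E_1(P)\le(2N)^CW(P). \tag{2.11}$$
The upper bound follows, since $2N\le(2N/s)^s$ for $1\le s\le N$. ∎

## 3. Optimal rates for Hermitian matrices

Let $T$ be the set of surviving poles. With the weights of a best approximant from $V(T)$, the error on $\exp(A)v$ is at most $E(T)\|v\|_2$, for every Hermitian $A\le0$ of any dimension.

**Remark 3.1.** Weights that depend on $A$ and $v$, as in rational Krylov methods, do no better in the worst case. The argument is standard; see [8]. Let $A$ be diagonal with finite spectrum $X\subset\mathbb R_-$, and let $\mu_x=|v_x|^2$. The smallest squared error is $\min_{r\in V(T)}\sum_x\mu_x|e^x-r(x)|^2$. By the minimax theorem, its maximum over unit vectors $v$ is $\min_r\max_X|e^x-r|^2$. The supremum of this quantity over $X$ is $E(T)^2$.

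Our constructions rely on the following scaling property.

**Lemma 3.2.** *Let $P_0$ be a multiset of $J$ poles, and suppose $W(P_0)<\lambda^J<1$ with $\lambda>0$. There are open discs $\Delta_1,\dots,\Delta_J\subset\mathbb C\setminus\mathbb R_-$ with the following property, for all $m\ge1$. If a set $T$ of $n$ poles contains $J$ disjoint groups of $m$ points, the $j$-th group lying in $m\Delta_j$, then*
$$E(T)\le(2n)^C\lambda^{Jm}.$$

*Proof.* Take $\lambda'\in(W(P_0),\lambda^J)$. Let $\Gamma$ be the boundary, relative to $\overline{\mathbb H}$, of the set $D_{\lambda'}$ associated with $P_0$. By Lemma 2.1, $\Gamma$ is compact and meets every path from $0$ to $\infty$. On $\Gamma$ we have $|F_{P_0}|=\lambda'$.

Let the $\Delta_j$ be small discs around the points of $P_0$. By continuity, $|F_{P'}|\le\lambda^J$ on $\Gamma$ whenever $P'$ consists of one point of each disc. Now $|F_T(\sqrt m\,w)|$ is at most a product of $m$ such factors $|F_{P'}(w)|$. Hence $W(T)\le\lambda^{Jm}$, and (2.11) concludes the proof. ∎

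### 3.1. Worst-case failures

**Theorem 3.3.** *Let $s\ge1$ and $n=N-s\ge1$. Then*
$$(2n)^{-C}\Lambda^{-n}\le E_{N,s}\le(2n)^C(1+\sqrt2)^{-n}. \tag{3.1}$$
*Each of the two rates is exact in one regime.*

1. *If $N\to\infty$ and $s=o(N)$, then $E_{N,s}^{1/n}\to1/\Lambda$.*
2. *If $s\ge N/2$, then $E_{N,s}\ge(2n)^{-C}(1+\sqrt2)^{-n}$.*

*Proof.* If $T\subset P$ has $n+1$ points, then $E_s(P)\ge E_1(T)$. The lower bound in (3.1) thus follows from Theorem 2.6 and (2.3).

For the upper bound we take Andersson's pole $P_0=\{1/\sqrt2\}$ and the line through its saddle points [1, 17]. At $w=2^{-3/4}(1+iy)$, with $Y=y^2$,
$$\log|F_{P_0}(w)|=\frac{1-Y}{2\sqrt2}+\frac12\log\frac{3-2\sqrt2+Y}{3+2\sqrt2+Y}.$$
The derivative in $Y$ is $2\sqrt2/((3+Y)^2-8)-1/(2\sqrt2)$. It decreases and vanishes at $Y=1$, which gives $W(P_0)\le\sqrt2-1$. Apply Lemma 3.2 with $\lambda=(\sqrt2-1)(1+1/n)$ and $m=n$, placing all $N$ poles in $n\Delta_1$. This proves (3.1).

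To prove assertion 1, fix $\lambda\in(1/\Lambda,1)$ and choose $P_0$, of some size $J$, with $W(P_0)<\lambda^J$. Let $m=\lfloor N/J\rfloor-s$. Place $\lfloor N/J\rfloor$ distinct poles in each $m\Delta_j$, and the remaining poles anywhere. After any $s$ failures, each group retains at least $m$ poles. Hence $E_{N,s}\le(2n)^C\lambda^{Jm}$, and $Jm/n\to1$.

To prove assertion 2, note that $N\ge2n$. Any set $P$ of $N$ poles then has a subset $T$ of $n$ points in one closed half-plane, say $\operatorname{Im}p\ge0$. The case $\operatorname{Im}p\le0$ is symmetric. For $\arg w=-\pi/4$ and $0\le\arg t<\pi/2$,
$$\frac{|b_t(w)|^2}{1-|b_t(w)|^2}=\frac{|w-t|^2}{4\operatorname{Re}w\operatorname{Re}t}\ge\frac{(2-\sqrt2)|w||t|}{2\sqrt2\,|w||t|},$$
which means $|b_t(w)|\ge\sqrt2-1$. Since $|e^{w^2}|=1$ on this ray, $W(T)\ge(\sqrt2-1)^n$.

Let $T'$ be $T$ together with one more point of $P$. By Theorem 2.6, $E_1(T')$ and $E_2(T')$ agree up to a power of $2n$. Using that theorem once more in the last step, we obtain
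$$E_s(P)\ge E_1(T')\ge(2n)^{-C}E_2(T')\ge(2n)^{-C}E_1(T)\ge(2n)^{-2C}(\sqrt2-1)^n .\qquad∎$$

### 3.2. Random failures

Suppose now that we use the first $n$ solutions to arrive, and that they arrive in a uniformly random order. The critical rate is then the same for every $N>n$.

**Theorem 3.4.** *Let $0<\eta<1$. There are $c_\eta>0$ and $n_\eta$ such that the following holds for all $N>n\ge n_\eta$, where $T$ is a uniformly random $n$-element subset of a set $P$ of $N$ poles.*

1. *For a suitable $P$, we have $\mathbb P\bigl(E(T)\le(\Lambda-\eta)^{-n}\bigr)\ge1-e^{-c_\eta n}$.*
2. *For every $P$, we have $\mathbb P\bigl(E(T)\le(\Lambda+\eta)^{-n}\bigr)\le e^{-c_\eta\min(n,\,N-n)}$.*

*Proof.* For assertion 1, choose $\lambda\in(1/\Lambda,1)$ and $\alpha\in(0,1)$ with $\lambda^{1-\alpha}<1/(\Lambda-\eta)$. Choose $P_0$, of some size $J$, with $W(P_0)<\lambda^J$. Let $m=\lfloor(1-\alpha)n/J\rfloor$, and place $\lfloor N/J\rfloor$ poles in each disc $m\Delta_j$ of Lemma 3.2.

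The number of points of $T$ in a given group has mean at least $n/J-1$. By Hoeffding's inequality for sampling without replacement [10], for large $n$ it is less than $m$ with probability at most $\exp(-2(\alpha n/J-1)^2/n)$. Outside these $J$ events, Lemma 3.2 gives $E(T)\le(2n)^C\lambda^{Jm}$, which is at most $(\Lambda-\eta)^{-n}$ for large $n$.

For assertion 2, define $\alpha\in(0,1)$ by $\Lambda^{1+4\alpha}=\Lambda+\eta$, and put $\varepsilon=(\Lambda+\eta)^{-n}$. Call $U\subset P$ *good* if $E(U)\le\varepsilon$. Call a point of a good set *essential* if its removal leaves a set that is not good.

Let $n<m\le\min(N,(1+\alpha)n)$, and consider a good set of $m$ points, $k$ of which are essential. Apply (2.5), with $K$ the set of essential points, and then (2.3):
$$\Lambda^{-(m+k)}\le Cm^8\Lambda^{-(1+4\alpha)n}.$$
For large $n$, this gives $k\ge2\alpha n\ge\alpha m$.

Let $\pi_m$ be the proportion of good sets among the $m$-element subsets of $P$. Deleting a random point from a random $m$-element subset produces a uniformly random $(m-1)$-element subset. The result is good only if the original set was good and the deleted point was not essential. Hence $\pi_{m-1}\le(1-\alpha)\pi_m$. Iterating, we obtain $\pi_n\le(1-\alpha)^{\min(\lfloor\alpha n\rfloor,\,N-n)}$. ∎

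## 4. Two explicit families of poles

### 4.1. Poles on a parabola

Parabolic contours are a familiar choice for quadrature [15]. Here we space the poles according to the semicircle law $d\mu=\frac2\pi\sqrt{1-x^2}\,dx$ on $[-1,1]$.

**Proposition 4.1.** *Define $x_k$ by $\mu([-1,x_k])=(k-\frac12)/N$, and let $P_N$ consist of the points*
$$p_k=\frac{17N}{20}\Bigl(\frac23+ix_k\Bigr)^2,\qquad k=1,\dots,N .$$
*Then $\limsup W(P_N)^{1/N}\le1/(3e^{1/15})$. Hence $\Lambda\ge3e^{1/15}>3.20$. If $s=o(N)$, then $E_s(P_N)\le3.2^{-N}$ for large $N$.*

*Proof.* Write $X=(\zeta+1/\zeta)/2$ with $|\zeta|\ge1$. The logarithmic potential of $\mu$ is
$$U(X)=\int\log|X-x|\,d\mu(x)=\log\frac{|\zeta|}2+\frac12\operatorname{Re}\zeta^{-2}.$$
Its horizontal derivative is $\operatorname{Re}(2/\zeta)=4\operatorname{Re}X/(1+|\zeta|^2)$.

We bound $F$ on the vertical line $w=\sqrt{17N/20}\,(2/3+ix)$. For $|x|\ge2$ we have $|F|\le e^{-3N}$. For $|x|\le2$ we use the weak convergence of the counting measures of the $x_k$ to $\mu$ and the upper semicontinuity of the logarithm (the principle of descent). This gives
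$$\limsup_{N\to\infty}\frac1N\max_{|x|\le2}\log|F|\le\max\Phi,\qquad\Phi(x)=\frac{17}{20}\Bigl(\frac49-x^2\Bigr)+U(x)-U\Bigl(x+\frac{4i}3\Bigr).$$
Let $\zeta_0$ and $\zeta_1$ correspond to $X=x$ and $X=x+4i/3$. Then
$$\Phi'(x)=-2x\Bigl[\frac{17}{20}-\frac2{1+|\zeta_0|^2}+\frac2{1+|\zeta_1|^2}\Bigr].$$
The bracket is always positive:

- If $|x|\le1.05$, then $|\zeta_1|+1/|\zeta_1|=|X-1|+|X+1|<3.78$. So $|\zeta_1|<3.5$, and the last term exceeds $0.15$.
- If $|x|\ge1.05$, then $|\zeta_0|\ge1.37$, so $2/(1+|\zeta_0|^2)<0.7$.

The maximum of $\Phi$ is thus attained at $x=0$, where $\zeta_0=i$ and $\zeta_1=3i$. It equals $\frac{17}{45}-\frac12+\frac1{18}-\log3=-\frac1{15}-\log3$. The last assertion follows from Theorem 2.6. ∎

### 4.2. Roots of the truncated exponential series

We return to the poles of [9], namely the set $\Theta_N$ of zeros of $\exp_N(-z)$, for even $N$. These zeros are simple and nonreal. The next result shows that the systems solved in [9] already contain enough redundancy to absorb a fixed fraction of failures, with an error exponentially below the bound $2^{-N}$.

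**Proposition 4.2.** *For even $N$, we have $W(\Theta_N)\le CN\,2.47^{-N}$. Consequently, there is $\delta>0$ such that*
$$E_s(\Theta_N)\le2.45^{-N}\qquad\text{for all large even }N\text{ and }0\le s\le\delta N .$$

*Proof.* Let $q(w)=\prod_k(1+w/t_k)$. Then $\exp_N(-w^2)=q(w)q(-w)$. Since the $t_k$ come in conjugate pairs,
$$|F(w)|=\frac{|e^{w^2}\exp_N(-w^2)|}{|q(w)|^2},\qquad|q(iy)|^2=\exp_N(y^2). \tag{4.1}$$

We first bound the denominator. For $x\ge0$,
$$\exp_N(Nx)\ge cN^{-1/2}(1+6x^2)^{N/2}.$$
Indeed, by Stirling's formula, the largest term of the sum is at least $cN^{-1/2}e^{Nx}$ if $x\le1$, and at least $cN^{-1/2}(ex)^N$ if $x\ge1$. In the second case, $e^2x^2\ge1+6x^2$. In the first case, $(1+6x^2)e^{-2x}\le1$, because the only local maximum of this function on $(0,\infty)$ is at $x=(3+\sqrt3)/6$, with value less than $0.98$.

Put $a=24^{1/4}$ and $h(w)=1+aw+a^2w^2/2$, so that $|h(iy)|^2=1+6y^4$. The rational function $h(w)^N/q(\sqrt N\,w)^2$ is analytic and bounded on $\overline{\mathbb H}$. The maximum principle gives
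$$|q(\sqrt N\,w)|^2\ge cN^{-1/2}|h(w)|^N\quad\text{on }\overline{\mathbb H}. \tag{4.2}$$

Let $\Gamma$ be the set of $w\in\overline{\mathbb H}$ such that $z=-w^2$ lies on the Szegő curve $\{|ze^{1-z}|=1,\ |z|\le1\}$. This curve surrounds $0$, so $\sqrt N\,\Gamma$ meets every path from $0$ to $\infty$. For such $z$, we have $|\xi e^{1-\xi}|\le1$ on the segment $[0,z]$. Therefore
$$|e^{-Nz}\exp_N(Nz)|=\Bigl|1-\frac{N^{N+1}e^{-N}}{N!}\int_0^z(\xi e^{1-\xi})^N\,d\xi\Bigr|\le1+\sqrt N . \tag{4.3}$$

It remains to bound $|h|$ from below on $\Gamma$. With $\tau=|w|\le1$, the equation of the curve gives
$$2(\operatorname{Re}w)^2=\tau^2-1-2\log\tau\ge2(1-\tau)^2 .$$
The inequality holds because the difference of its two sides vanishes at $\tau=1$ and has derivative $-2(1-\tau)^2/\tau$. Thus $\operatorname{Re}w\ge1-\tau$. Expanding $|h|^2$, we find
$$|h(w)|^2=(1+a\operatorname{Re}w)^2+(a^2\tau^2/2+a\operatorname{Re}w)^2 .$$
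The Cauchy–Schwarz inequality with the unit vector $(3/5,4/5)$ then gives
$$|h(w)|\ge\frac{3+7a(1-\tau)+2a^2\tau^2}5\ge\frac{3+7a-49/8}5>2.47 .$$
Together with (4.1)–(4.3), this proves the bound on $W(\Theta_N)$.

For the last assertion, apply Theorem 2.6 with $s=\lceil\delta N\rceil$. Since $(2/\delta)^{C\delta}\to1$ as $\delta\to0$, and $E_s$ is nondecreasing in $s$, any sufficiently small $\delta$ works. ∎

We end with the limits of these results. We have no closed form for $\Lambda$, and the constant $2.47$ is not claimed to be optimal. For a fixed fraction of worst-case failures strictly between $0$ and $1/2$, the exact rate remains open within the bounds (3.1). Rounding errors, which [9] analyzes for $\mathcal R_N$, have been ignored here. They will matter especially for the tightly clustered poles used to prove the upper bound in (3.1), where the weights may be very large.
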